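# The limits of moment-based error estimates for linear decision rules

Claude

*Autonomous unpublished manuscript*

**Abstract** Kuhn, Wiesemann and Georghiou estimate the loss of optimality of linear decision rules by the gap between a primal and a dual approximation, both computed from the support and a few moments of the distribution. We determine by how much this gap can overstate the loss and how far further moments can help. Consider one-stage programs in which only the right hand sides are random, with a log-concave density on a polytope of dimension $k-1$. The gap is then at most $k$ times the loss, and $k$ cannot be replaced by $k-1$. Next we admit every lower bound that uses $N$ generalized moments chosen before the instance is known. For the uniform distribution on a box and $k^2\le N\le 2^k$, the best attainable factor is $\Theta(k/\log N)$. For the uniform distribution on any polytope it is $\Omega(k/(\log^2(Nk)\log^2k))$. With random costs or a here-and-now decision, subexponentially many moments give no subexponential factor on a box. Finally, we show that the semidefinite program proposed by the same authors for random recourse is not a lower bound: it can report a zero gap when the loss is positive.

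**Keywords** Linear decision rules · stochastic optimization · error bounds · generalized moment problems · convex geometry

## 1 Introduction

Linear decision rules make a stochastic program tractable at a price that is not known in advance. They were brought into robust optimization by Ben-Tal et al. [3] and recommended for multistage stochastic programming by Shapiro and Nemirovski [18]. Worst-case analyses, such as that of Bertsimas and Goyal [4], show that the price can be high but say little about a given problem. Kuhn, Wiesemann and Georghiou [13] proposed to measure it instance by instance. They restrict both the primal and the dual decisions to linear rules and use the resulting gap as an estimate of the loss. Under fixed recourse, a small gap proves that the loss is small. They also read a large gap as a sign that better rules exist, but give no guarantee in this direction.

The bounds of [13] belong to a long line of bounds that use finitely many expectations. It includes the mean value bound of Madansky [15], the generalized moment bounds of Birge and Wets [6] and the second-order bounds of Dokov and Morton [9]. Bampou and Kuhn [2] tighten the bounds of [13] with polynomial rules, and Georghiou et al. [11] do so with nonlinear liftings. Cristi et al. [8] have recently studied the limits of moment information in other settings, including online selection. To our knowledge, none of this work determines how accurately such bounds estimate the loss of linear decision rules.

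We answer this question for all families of moments at once. Let $k-1$ be the number of random parameters. The first three results concern one-stage programs with random right hand sides only.

- For log-concave distributions, the gap of [13] is at most $k$ times the loss. The factor cannot be lowered to $k-1$.
- For the uniform distribution on a box, the best factor attainable with $N$ generalized moments is $\Theta(k/\log N)$ whenever $k^2\le N\le2^k$. The hard instances have at most $N+1$ variables. If $N$ is any fixed polynomial in $k$, a factor $k^{\Omega(1)}$ persists on instances with $k^{1+\varepsilon}$ variables and constraints.
- For the uniform distribution on *any* polytope, polynomially many moments improve the factor $k$ by at most $O(\log^4k)$.
- On a box, random costs or a here-and-now decision rule out subexponential factors unless exponentially many moments are used. For random recourse, the lower bound asserted in [13, Theorem 2] is false.

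Our impossibility results allow unlimited computation. The moments may depend on the support, the distribution and the size of the instance, but not on its coefficients. Instance-dependent refinements and statistical estimates are therefore not covered.

The closest earlier argument is due to Hinrichs et al. [12]. They use the convex hull of the evaluation points to show that integrating convex functions on a cube requires exponentially many function values. Together with Richter's theorem [17], this idea already shows that a constant absolute error survives subexponentially many moments. What is new here is the exact order of the relative error, the construction of instances far smaller than the number of moments, and the extension to all polytopes. The last step uses a recent theorem of Bizeul and Klartag [7].

Section 2 analyzes the gap of [13], and Section 3 introduces general moment bounds. Sections 4 and 5 treat boxes and arbitrary polytopes. Section 6 turns to random costs, two stages and random recourse.

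**Notation** The random vector $\xi\in\mathbb R^d$ has distribution $\mathbb P$, and $\mathbb E$ denotes expectation. Its support is a polytope $\Xi=\{\xi:W\xi\ge h\}$ with nonempty interior. We omit the constant first component used in [13] and set $k=d+1$. Except in Section 6.2, $d\ge2$. The symbols $\mathbf P$ and $\mathbf E$ refer to auxiliary random constructions, and $C$ is a universal constant that may change between occurrences. Numbered items of [13] refer to its preprint version.

## 2 One-stage programs with random right hand sides

We study the problem

$$
\begin{array}{ll}\text{minimize}&\mathbb E\big(c^\top x(\xi)\big)\\ \text{subject to}&Ax(\xi)\le b(\xi)\quad\mathbb P\text{-a.s.}\end{array}\tag{$\mathcal{SP}$}
$$

over square-integrable rules $x$, where $b$ is affine. An *instance* is a triple $(A,b,c)$ for which some affine rule is feasible and the optimal value $z^*$ is finite. The function $Q(\xi)=\min\{c^\top x:Ax\le b(\xi)\}$ is then finite, convex and continuous on $\Xi$, and $z^*=\mathbb EQ$.

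Let $x^u$ be an optimal affine rule and $z^u$ its expected cost. The *loss* is $\Delta=z^u-z^*$. The dual approximation is

$$
z^l=\max\big\{-\mathbb E\big(b(\xi)^\top y(\xi)\big):\ y\text{ affine},\ \ y\ge0\text{ and }A^\top y+c=0\text{ on }\Xi\big\}.
$$

By linear programming duality, $z^u$ and $z^l$ are the optimal values of problems (2.3) and (2.8) in [13]. Every dual feasible $y$ and every $x$ satisfy

$$
c^\top x+b^\top y=(b-Ax)^\top y,\tag{2.1}
$$

so $z^l\le z^*$. Choosing for $y$ a constant that is dual optimal at $\mathbb E\xi$ gives $z^l\ge Q(\mathbb E\xi)$. The *excess cost* $g=c^\top x^u-Q$ is nonnegative and concave on $\Xi$, and

$$
\Delta=\mathbb Eg,\qquad z^u-z^l\le g(\mathbb E\xi).\tag{2.2}
$$

**Proposition 1** *Let $g\ge0$ be concave and continuous on $\Xi$. If $\mathbb P$ has a log-concave density, then $g(\mathbb E\xi)\le k\,\mathbb Eg$. If $\mathbb P$ is uniform, then $\max_\Xi g\le k\,\mathbb Eg$.*

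*Remark 1* The uniform case is a classical inequality of Favard–Berwald type [5]. We include the short argument for both cases.

*Proof (Proof of Proposition 1)* Let $\pi$ be the density, $u\in\Xi$ and $0<w<1$. On the set $wu+(1-w)\Xi$ we have $g\ge wg(u)$. In the uniform case this set has probability $(1-w)^d$. In the log-concave case with $u=\mathbb E\xi$, its probability is

$$
(1-w)^d\int_\Xi\pi(wu+(1-w)\xi)\,\mathrm d\xi\ \ge\ (1-w)^d\,\mathbb E\Big[\Big(\frac{\pi(u)}{\pi(\xi)}\Big)^w\Big]\ \ge\ (1-w)^de^{w(\ln\pi(u)-\mathbb E\ln\pi)}\ \ge\ (1-w)^d.
$$

The last two steps are Jensen's inequality. In both cases $\mathbb Eg\ge g(u)\int_0^1(1-w)^d\,\mathrm dw=g(u)/k$. □

**Proposition 2** *For the uniform distribution on a simplex there is an instance with $\Delta=1/k$ and $z^u-z^l\ge k/(k+1)$.*

*Proof* Let $\lambda_1,\dots,\lambda_k$ be the barycentric coordinates. We minimize $\mathbb E(-x)$ subject to $x\le k\lambda_i(\xi)$ for all $i$. A feasible affine rule is nonpositive at every vertex, so $z^u=0$. Since $\mathbb P(k\min_i\lambda_i\ge w)=(1-w)^d$, we have $z^*=-1/k$.

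The constant $x=k/(k+1)$ satisfies $\mathbb E[(k\lambda_i-x)\lambda_j]\ge0$ for all $i,j$, because $\mathbb E\lambda_j=1/k$ and $\mathbb E\lambda_i\lambda_j\ge1/(k(k+1))$. Every nonnegative affine function on $\Xi$ is a nonnegative combination of the $\lambda_j$. Taking expectations in (2.1) thus gives $z^l\le-k/(k+1)$. □

Combining (2.2) with the two propositions yields the first theorem.

**Theorem 1** *If $\mathbb P$ has a log-concave density, every instance of $\mathcal{SP}$ satisfies*

$$\Delta\le z^u-z^l\le k\Delta .$$

*For the uniform distribution on a simplex, $k$ cannot be replaced by $k-1$.*

## 3 Bounds based on generalized moments

### 3.1 Moment spaces and hard instances

A *moment space* is a finite-dimensional subspace $V\subset\mathcal L^1(\mathbb P)$ that contains the constants. We write $N=\dim V$. Let $\mathcal P_V$ be the set of distributions $\mathbb P'$ that have a bounded positive density with respect to $\mathbb P$ and satisfy $\mathbb E'p=\mathbb Ep$ for all $p\in V$. They all have support $\Xi$. With $z^*(\mathbb P')$ the optimal value under $\mathbb P'$, define

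$$
z^V=\inf_{\mathbb P'\in\mathcal P_V}z^*(\mathbb P'),\qquad \overline{\mathbb E}_Vf=\sup_{\mathbb P'\in\mathcal P_V}\mathbb E'f .
$$

No valid lower bound that uses only the instance, the support and the moments in $V$ can exceed $z^V$. We let $\kappa(V)$ be the smallest $\kappa\in[1,\infty]$ such that

$$z^u-z^V\le\kappa\Delta\quad\text{for all instances of }\mathcal{SP}.$$

This framework covers dual decision rules. Suppose that the components of a feasible dual rule $y$ lie in a fixed function space $Y$ containing the constants. Let $V$ be spanned by the products of elements of $Y$ with affine functions, so that $N\le k\dim Y$. Then $-b^\top y$ belongs to $V$ and is almost surely at most $Q$, so its expectation is at most $z^V$. This applies to linear rules, to polynomial rules and to every lifting chosen independently of the instance.

Call an instance *$\eta$-hard for $V$* if $x=0$ is feasible on $\Xi$ and the function $f=-Q$ satisfies

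$$
f\le1\ \text{ on }\Xi,\qquad \mathbb Ef+\big(1-\overline{\mathbb E}_Vf\big)\le\eta .
$$

For such an instance $f\ge0$ and $-1\le z^l\le z^u\le0$, while $z^*=-\mathbb Ef$ and $z^V=-\overline{\mathbb E}_Vf$. Consequently

$$
\Delta\le\eta,\qquad z^*-z^V\ge1-\eta,\qquad\kappa(V)\ge\max\Big\{1,\frac{1-\eta}{\eta}\Big\}\ge\frac1{2\eta}.\tag{3.1}
$$

*Remark 2* Hard instances limit improvements of both bounds. The gap $z^u-z^l$ is at most $1$, whereas the optimal values attained over $\mathcal P_V$ span a length of at least $1-\eta$. Hence no pair of upper and lower bounds based on $V$ removes more than a fraction $\eta$ of the gap of [13].

### 3.2 Majorants and random measures

By Auerbach's lemma, $V$ has a basis $\varphi=(\varphi_1,\dots,\varphi_N)$ with

$$
\mathbb E|\varphi_i|=1,\qquad|a_i|\le\mathbb E|a^\top\varphi|\quad\text{for all }a\in\mathbb R^N\text{ and all }i.\tag{3.2}
$$

We fix Borel versions of these functions and put $F=\sum_i|\varphi_i|$, so that $\mathbb EF=N$. Let $\Xi_V$ be the set of $u\in\Xi$ for which $(u,\varphi(u))$ lies in the support of the law of $(\xi,\varphi(\xi))$. This set has probability one. An almost sure inequality between $a^\top\varphi$ and a continuous function holds everywhere on $\Xi_V$, since it defines a closed set of full measure for that law.

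The next lemma is a version of standard duality for moment problems; compare [6].

**Lemma 1** *For every continuous $f$ on $\Xi$ there is $p=a^\top\varphi$ with $p\ge f$ on $\Xi_V$ and $\mathbb Ep=\overline{\mathbb E}_Vf$. Moreover, there are points $u_1,\dots,u_N\in\Xi$, independent of $f$, such that $\overline{\mathbb E}_Vf\ge\min_jf(u_j)$.*

*Proof* Let $v(z)$ be the supremum of $\mathbb E(\psi f)$ over bounded positive $\psi$ with $\mathbb E(\psi\varphi)=z$. This function is concave and positively homogeneous. It is finite on its domain because $z$ determines $\mathbb E\psi$.

The map $\psi\mapsto\mathbb E(\psi\varphi)$ sends $\mathcal L^\infty$ onto $\mathbb R^N$. Perturbing $\psi=1$ therefore shows that $z_0=\mathbb E\varphi$ is interior to the domain of $v$. Let $a$ be a supergradient at $z_0$. Homogeneity gives $a^\top z_0=v(z_0)=\overline{\mathbb E}_Vf$ and $a^\top z\ge v(z)$ for all $z$. Thus $\mathbb E[\psi(a^\top\varphi-f)]\ge0$ for all bounded positive $\psi$. It follows that $a^\top\varphi\ge f$ almost surely, and hence on $\Xi_V$.

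Richter's theorem [17] states that the integrals of $N$ integrable functions are reproduced by a nonnegative measure with at most $N$ atoms. We apply it to $\varphi$ on $\Xi_V$ and call the atoms $u_j$. The weights sum to one because $V$ contains the constants. Hence $\mathbb Ep\ge\min_jp(u_j)\ge\min_jf(u_j)$. □

The points in Lemma 1 need not have any structure. The next result lets us use a random measure of our choice instead.

**Proposition 3** *Let $\nu$ be a random probability measure on $\Xi$ and let $\lambda>0$. Assume that every bounded Borel function $\psi$ satisfies*

$$
\mathbf E\int\psi\,\mathrm d\nu=\mathbb E\psi,\qquad\mathbf E\Big(\int\psi\,\mathrm d\nu-\mathbb E\psi\Big)^2\le\lambda\,\mathbb E\psi^2.\tag{3.3}
$$

*Then there is a random variable $D\ge0$ with $\mathbf ED\le2N\lambda^{1/3}$ such that $\overline{\mathbb E}_Vf\ge1-D$ for every continuous $f:\Xi\to[0,1]$ that equals $1$ $\nu$-almost surely.*

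*Proof* Let $G=\{u\in\Xi_V:F(u)\le\lambda^{-1/3}\}$ and set

$$
D_i=\Big|\int_G\varphi_i\,\mathrm d\nu-\mathbb E(\varphi_i1_G)\Big|,\qquad D=1-\nu(G)+\sum_{i=1}^ND_i .
$$

Markov's inequality gives $\mathbf E(1-\nu(G))=1-\mathbb P(G)\le N\lambda^{1/3}$. Since $\mathbb E(\varphi_i^21_G)\le\lambda^{-1/3}$, assumption (3.3) gives $\mathbf ED_i\le\lambda^{1/3}$. This proves the bound on $\mathbf ED$.

Given $f$, take $p=a^\top\varphi$ from Lemma 1. Then $p\ge0$ on $\Xi_V$ and $\mathbb Ep\le1$, so $|a_i|\le1$ by (3.2). Therefore

$$
\nu(G)\le\int_Gp\,\mathrm d\nu\le\mathbb E(p1_G)+\sum_iD_i\le\overline{\mathbb E}_Vf+\sum_iD_i .\qquad\square
$$

## 4 Box supports

In this section $\mathbb P$ is uniform on $[-1,1]^d$. The distances $\delta_i=1-|\xi_i|$ are independent and uniform on $[0,1]$, and they are independent of the signs of the $\xi_i$.

### 4.1 Hard instances

Choose disjoint blocks $B\subset\{1,\dots,d\}$ and, for each block, a nonempty set $\Sigma_B\subset\{-1,1\}^B$. Consider the instance whose linear program at $\xi$ is

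$$
\begin{array}{lll}\text{minimize}&-x_0\\ \text{subject to}&x\ge0,\quad x_0\le1\\ &x_0\le\sum_{\sigma\in\Sigma_B}x_{B\sigma}&\text{for all }B\\ &\sum_{\sigma\in\Sigma_B:\ \sigma_i=s}x_{B\sigma}\le1+s\xi_i&\text{for all }B,\ i\in B,\ s=\pm1.\end{array}\tag{4.1}
$$

The zero rule is feasible, and $f=-Q$ takes values in $[0,1]$. If the sign vector of $\xi$ on every block $B$ belongs to $\Sigma_B$, then $f(\xi)=1$: set $x_0$ and the corresponding variables to one.

**Proposition 4** *If some block $B$ has $\beta$ elements and $|\Sigma_B|\le n$, then $\mathbb Ef\le(16\ln(n\beta)+5)/\beta$.*

*Proof* We may assume that the bound is below one. Then $r=\lceil8\ln(n\beta)\rceil$ lies between $1$ and $\beta$. Let $I\subset B$ index the $r$ smallest distances $\delta_i$. Given $I$, the signs on $I$ are independent and uniform. By Hoeffding's inequality, outside an event of probability $ne^{-r/8}\le1/\beta$, every $\sigma\in\Sigma_B$ differs from the sign vector of $\xi$ in at least $r/4$ positions of $I$.

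Outside this event, add the constraints with $i\in I$ and $s=-\operatorname{sign}\xi_i$. This gives $rx_0/4\le\sum_{i\in I}\delta_i$. The $j$th smallest of $\beta$ uniform variables has mean $j/(\beta+1)$. Hence $\mathbb Ef\le2(r+1)/(\beta+1)+1/\beta$, which implies the claim. □

Now take a single block of size $d$, and let $\Sigma_B$ consist of sign vectors of the points $u_1,\dots,u_N$ in Lemma 1. Then $\overline{\mathbb E}_Vf=1$. We obtain an instance with at most $N+1$ variables that is $\eta$-hard for $V$, where

$$
\eta=\frac{16\ln(Nd)+5}{d}.\tag{4.2}
$$

### 4.2 Hard instances of small size

The instance just constructed grows with $N$. One might therefore hope to reach a bounded factor by letting $N$ be a large polynomial in the size of the instance. This is not possible.

**Proposition 5** *For all $\alpha\ge1$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. For all sufficiently large $k$ and every moment space $V$ with $N\le k^\alpha$, some instance with at most $k^{1+\varepsilon}$ variables and constraints is $k^{-\gamma}$-hard for $V$.*

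*Remark 3* The proof uses the familiar construction of $t$-wise independent signs from linearly independent vectors [1]. Placing copies of it in random blocks makes it effective against arbitrary moments.

*Proof (Proof of Proposition 5)* We may assume $\varepsilon\le1/3$. Put $t=\lceil3(\alpha+1)/\varepsilon\rceil$ and $\beta=\lfloor d^{\varepsilon/t}\rfloor$, and choose $n=2^m\in[2d^\varepsilon,4d^\varepsilon)$. We make three random choices.

1. A uniform permutation of the coordinates defines $\lfloor d/\beta\rfloor$ blocks of size $\beta$. The remaining coordinates are unassigned.
2. Independently for each block $B$, draw uniform vectors $v_i\in\mathbb F_2^m$, $i\in B$, conditioned on no nonempty subset of at most $t$ of them summing to zero.
3. Draw independent uniform signs $\omega_1,\dots,\omega_d$.

The condition in the second step has probability at least $1-\beta^t/n\ge1/2$. Hence any given nonempty subset of a block has zero sum with probability at most $2/n\le\rho:=d^{-\varepsilon}$.

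Let $\Sigma_B$ consist of the vectors $(\omega_i(-1)^{v_i^\top z})_{i\in B}$ for $z\in\mathbb F_2^m$. Define $\nu$ as the law of a point whose absolute values are independent and uniform on $[0,1]$ and whose signs are generated separately, as follows. Each block uses an independent uniform $z$, and unassigned coordinates receive independent uniform signs. For the instance (4.1) we have $f=1$ $\nu$-almost surely.

We verify (3.3). Given $\psi$, expand

$$\mathbb E\,\psi(\sigma_1|\xi_1|,\dots,\sigma_d|\xi_d|)=\sum_S\hat\psi_S\prod_{i\in S}\sigma_i\qquad(\sigma\in\{-1,1\}^d).$$

Then $\hat\psi_\emptyset=\mathbb E\psi$ and $\sum_S\hat\psi_S^2\le\mathbb E\psi^2$. Let $\mathcal S$ be the family of sets $S$ of assigned coordinates with $\sum_{i\in S\cap B}v_i=0$ for every block $B$. We have $\int\psi\,\mathrm d\nu=\sum_{S\in\mathcal S}\hat\psi_S\prod_{i\in S}\omega_i$. The products of the $\omega_i$ are orthonormal and independent of $\mathcal S$. Thus (3.3) holds for any $\lambda\ge\max_{S\ne\emptyset}\mathbf P(S\in\mathcal S)$.

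This probability vanishes if $|S|\le t$. Otherwise, fix $t+1$ elements of $S$. Given the blocks, the probability is zero if one of these elements is unassigned, and it is at most $\rho^J$ if they meet $J$ blocks. Reveal their positions one at a time. As long as all earlier elements are assigned, the next one falls into a block already met with probability at most $t\beta/d$. If it does not, it contributes a factor of at most $\rho$. For large $d$ we obtain

$$\mathbf P(S\in\mathcal S)\le(\rho+t\beta/d)^t\le(2d^{-\varepsilon})^t .$$

By Proposition 3 and the choice of $t$, some realization has $1-\overline{\mathbb E}_Vf=O(1/d)$. By Proposition 4, every realization has $\mathbb Ef=O(\ln d/\beta)$. The instance has $O(d+d^{1+\varepsilon}/\beta)$ variables and constraints. The claim follows with $\gamma=\varepsilon/(2t)$. □

### 4.3 A matching family of moments

We now show that the logarithm in (4.2) cannot be removed.

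**Proposition 6** *There is a universal constant $C_0\ge32$ such that for every integer $1\le r<d$, some moment space $V$ has $\dim V\le kC_0^r$ and $\kappa(V)\le4k/r$.*

*Proof* For $s=\pm1$ and $j\ge1$, the *cell* of sign $s$ and level $j$ is the set of $t\in[-1,1]$ with sign $s$ and $2^{-j}<1-|t|\le2^{1-j}$. We give zero the sign $+1$. Each cell of level $j$ has probability $2^{-j-1}$.

For a set $I$ of $r$ coordinates, a *cylinder over $I$* is a subset of the box obtained by prescribing a cell for each $i\in I$. Let $\mathcal Z_I$ consist of the cylinders whose levels sum to at most $4r$. They are disjoint and each has probability at least $32^{-r}$, so $|\mathcal Z_I|\le32^r$. A level has mean $2$ and variance $2$. By Chebyshev's inequality, the cylinders in $\mathcal Z_I$ cover all but $1/(2r)$ of the probability.

Let $g$ be the excess cost of an arbitrary instance and put $g_Z=\sup_Zg$. We write $\operatorname{avg}_I$ for the average over all sets $I$ of size $r$.

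*Step 1: comparison with the loss.* We claim that

$$
\operatorname{avg}_I\sum_{Z\in\mathcal Z_I}\mathbb P(Z)g_Z\le\frac{2k}{r+1}\,\Delta .\tag{4.3}
$$

Let $I$ index the $r$ smallest distances $\delta_i$, and let $\tau$ be the next smallest distance. Then $I$ is uniform and independent of $\tau$, and $\mathbb E\tau=(r+1)/k$. Given $I$ and $\tau$, the numbers $(\operatorname{sign}\xi_i)(1-\delta_i/\tau)$, $i\in I$, are independent and uniform on $[-1,1]$. Let $Z$ be the cylinder over $I$ defined by their cells.

For every $u\in Z$, every coordinate $i$ and $s=\pm1$ we have

$$\frac\tau2(1-su_i)\le1-s\xi_i .$$

Indeed, if $i\in I$ and $s=\operatorname{sign}\xi_i$, then $1-su_i\le2\delta_i/\tau$. In all other cases the right side is at least $\tau$. These inequalities say that $\xi\in\frac\tau2u+(1-\frac\tau2)\Xi$. Concavity and nonnegativity give $g(\xi)\ge\frac\tau2g_Z$. Taking expectations proves (4.3).

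*Step 2: choice of the moments.* For $u,v\in\Xi$ let

$$
H_I(u,v)=\sum_{Z\in\mathcal Z_I}\frac{(1_Z(u)-\mathbb P(Z))(1_Z(v)-\mathbb P(Z))}{\mathbb P(Z)}\ \in[-2,\,32^r+1].
$$

For each coordinate of $u$ and $v$, it only matters which of the $8r$ cells of level at most $4r$ contains it, if any. So there are at most $(8r+1)^{2d}$ different functions $I\mapsto H_I(u,v)$.

Draw $I_1,\dots,I_M$ independently and uniformly, where $M$ is the least integer above $dr^4(32^r+3)^2\ln(8r+1)$. By Hoeffding's inequality and a union bound, some choice satisfies

$$
\operatorname{avg}_IH_I(u,v)\le\frac1M\sum_{\mu=1}^MH_{I_\mu}(u,v)+\frac1{r^2}\qquad\text{for all }u,v.\tag{4.4}
$$

Let $V$ be spanned by the affine functions and the indicators of the cylinders in $\mathcal Z_{I_1},\dots,\mathcal Z_{I_M}$. It does not depend on the instance, and its dimension is at most $k+32^rM\le kC_0^r$.

*Step 3: the estimate.* Let $\mathbb P'$ be any distribution on $\Xi$ with the same moments in $V$ as $\mathbb P$. The integral of $H_I$ with respect to $\mathbb P'\otimes\mathbb P'$ is $\sum_{Z\in\mathcal Z_I}(\mathbb P'(Z)-\mathbb P(Z))^2/\mathbb P(Z)$, which vanishes for $I=I_\mu$. Integrating (4.4) and applying the Cauchy–Schwarz inequality gives

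$$\operatorname{avg}_I\sum_{Z\in\mathcal Z_I}|\mathbb P'(Z)-\mathbb P(Z)|\le\frac1r .$$

Put $\bar g=\max_\Xi g$. For every $I$,

$$
\mathbb E'g\le\bar g-\sum_{Z\in\mathcal Z_I}\mathbb P'(Z)(\bar g-g_Z)\le\sum_{Z\in\mathcal Z_I}\mathbb P(Z)g_Z+\frac{\bar g}{2r}+\bar g\sum_{Z\in\mathcal Z_I}|\mathbb P'(Z)-\mathbb P(Z)|.
$$

We average over $I$ and use (4.3) together with $\bar g\le k\Delta$ from Proposition 1. This yields $\mathbb E'g\le4k\Delta/r$. Since $V$ contains the affine functions, $\mathbb E'g=z^u-z^*(\mathbb P')$. □

*Remark 4* Proposition 6 concerns information, and we do not claim that $z^V$ is efficiently computable. There is a constructive variant that uses more moments. For each $I$, apply Jensen's inequality on every cylinder in $\mathcal Z_I$ and on the rest of the box, and keep the best bound. By (4.3) this also achieves the factor $4k/r$. It requires at most $(33d)^r$ linear programs.

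The results of this section combine as follows.

**Theorem 2** *Let $\mathbb P$ be uniform on a box. Every moment space of dimension $N$ satisfies $\kappa(V)\ge d/(32\ln(Nd)+10)$. For $k^2\le N\le2^k$,*

$$\inf_{\dim V\le N}\kappa(V)=\Theta\Big(\frac{k}{\log N}\Big).$$

*Proof* The lower bounds follow from (3.1) and (4.2). For the upper bound, set $r=\lfloor\log_{C_0}(N/k)\rfloor<d$. If $r\ge1$, then $r\ge\frac14\log_{C_0}N$ and Proposition 6 applies. If $r=0$, then $N<C_0^2$ and we use the space of affine functions, for which $\kappa(V)\le k$ by Proposition 1. □

## 5 General polyhedral supports

The preceding arguments use the independence of the coordinates. We now let $\mathbb P$ be uniform on an arbitrary polytope. After an affine change of variables, $\xi$ has mean zero and identity covariance. Let $\mathbb B$ be the Euclidean unit ball, $\Gamma$ a standard Gaussian vector and $\|\cdot\|_K$ the gauge of a convex body $K$. We use three known results.

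- (a) For every unit vector $\theta$ and $R>1$, we have $\mathbb P(\theta^\top\xi>R)\le e^{1-R}$ [14, Lemma 5.7].
- (b) Every gauge, symmetric or not, satisfies $\mathbf E\|\Gamma\|\le C\ln d\cdot\mathbb E\|\xi\|$ [7, Corollary 1.6].
- (c) If $K=-K$ is a convex body and $t>0$, then $\mathbb B$ can be covered by at most $\exp(C(\mathbf E\|\Gamma\|_K/t)^2)$ translates of $tK$. This is the dual Sudakov inequality [16].

**Lemma 2** *For $R\ge1$, the sets $K_w=wR\,\mathbb B+(1-w)\Xi$ satisfy*

$$\int_0^1\mathbb P(K_w)\,\mathrm dw\le\frac{CR^2\ln^2k}{k}.$$

*Proof* Let $K=\Xi\cap(-\Xi)$. Since $\|\xi\|_\Xi\le1$, fact (b) gives $\mathbf E\|\Gamma\|_K\le2\mathbf E\|\Gamma\|_\Xi\le C\ln d$. By (c), $R\,\mathbb B$ is covered by at most $e^L$ translates of $\frac12\Xi$, where $L=CR^2\ln^2k$. Hence $K_w$ is covered by at most $e^L$ translates of $(1-\frac w2)\Xi$. It follows that $\mathbb P(K_w)\le\min\{1,e^{L-wd/2}\}$, and the integral is at most $2(L+1)/d$. □

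Draw $u_1,\dots,u_n$ independently from $\mathbb P$ and consider the packing instance

$$
\begin{array}{ll}\text{minimize}&-\sum_jx_j\\ \text{subject to}&x\ge0,\quad\sum_jx_j\le1\\ &\sum_jx_j(Wu_j-h)\le W\xi-h.\end{array}\tag{5.1}
$$

The zero rule is feasible, $f=-Q$ takes values in $[0,1]$, and $f(u_j)=1$ for every $j$.

**Proposition 7** *The instance (5.1) satisfies $\mathbf E\,\mathbb Ef\le C\ln^2(nk)\ln^2k/k$.*

*Proof* Set $R=1+\ln(nk)$. Fix $0<w<1$ and $\xi\in\Xi\setminus K_w$. There is a unit vector $\theta$, independent of the $u_j$, with

$$\theta^\top\xi>wR+(1-w)\max_{v\in\Xi}\theta^\top v .$$

Suppose that $f(\xi)\ge w$. Scaling down an optimal solution gives a feasible $x$ with $\sum_jx_j=w$. The last constraint of (5.1) then says that $\xi-\sum_jx_ju_j\in(1-w)\Xi$. Consequently $\theta^\top u_j>R$ for some $j$. By (a), this event has probability at most $ne^{1-R}=1/k$.

Fubini's theorem gives $\mathbf E\,\mathbb P(f\ge w)\le\mathbb P(K_w)+1/k$. Integrating over $w$ and applying Lemma 2 completes the proof. □

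We can now state the main result for general supports.

**Theorem 3** *Let $\mathbb P$ be uniform on any polytope of dimension $k-1$, and let $V$ be any moment space of dimension $N$. Some instance with $(Nk)^3$ variables is $\eta$-hard for $V$ with $\eta=C\ln^2(Nk)\ln^2k/k$. In particular,*

$$\kappa(V)\ge\frac{k}{C\ln^2(Nk)\ln^2k}.$$

*Proof* Take $n=(Nk)^3$. The empirical distribution of $u_1,\dots,u_n$ satisfies (3.3) with $\lambda=1/n$, so Proposition 3 gives $\mathbf ED\le2/k$. By Proposition 7, some realization has $\mathbb Ef+D\le\eta$. This realization is $\eta$-hard, and (3.1) applies. □

Theorem 3 and Remark 2 have a further consequence. On every polytope, bounds that use $\exp(o(\sqrt k/\log k))$ moments remove only a vanishing fraction of the gap of [13] in the worst case. On a box, (4.2) extends this to $\exp(o(k))$ moments.

## 6 Random costs, two stages and random recourse

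### 6.1 Random costs and here-and-now decisions

The models of [13] also allow random costs and several stages. The definitions of $z^u$, $\Delta$ and $z^V$ carry over, but the guarantee of Theorem 1 does not.

**Proposition 8** *Let $\mathbb P$ be uniform on $[-1,1]^d$ and let $V$ be a moment space of dimension $N$.*

*(i) Some one-stage program with one variable, deterministic constraints and an affine random cost has $\Delta\le e^{-d/32}$ and $z^u-z^V\ge1/(16N)-e^{-d/32}$.*

*(ii) For every $\varepsilon>0$, some two-stage program with two variables, in which only one right hand side is random, has $\Delta\le\varepsilon$ and $z^u-z^V\ge1-\sqrt{2\ln(2N)/d}$.*

*Proof* For $v\in\{-1,1\}^d$ write $\ell(\xi)=v^\top\xi/d$.

(i) The events $F\le4N$ and $\|\xi\|_1\ge d/2$ have probabilities at least $3/4$ and $1/2$. Choose $u\in\Xi_V$ in both, and let $v$ be its sign vector. We minimize $\mathbb E[(\frac14-\ell)x]$ subject to $0\le x\le1$.

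Here $f=-Q=(\ell-\frac14)_+$ and $z^u\le0$. Hoeffding's inequality gives $\Delta\le\mathbb Ef\le e^{-d/32}$. By (3.2), the majorant $p$ from Lemma 1 satisfies

$$\tfrac14\le f(u)\le p(u)\le F(u)\,\mathbb Ep\le4N\,\overline{\mathbb E}_Vf .$$

The claim follows because $z^u-z^V\ge\overline{\mathbb E}_Vf-\mathbb Ef$.

(ii) Put $\tau=\sqrt{2\ln(2N)/d}$. By Hoeffding's inequality, some $v$ satisfies $\ell(u_j)\le\tau$ at all $N$ points of Lemma 1. For $M\ge2$ we minimize $x_1+M\,\mathbb Ex_2(\xi)$ subject to $x_1+x_2(\xi)\ge\ell(\xi)$ and $x_2(\xi)\ge0$, where $x_1$ is chosen before $\xi$ is observed.

A feasible affine rule has $\mathbb Ex_2=\frac12(x_2(v)+x_2(-v))\ge\frac12(1-x_1)_+$. Hence $z^u=1$. Any decision with $x_1\le1-\varepsilon$ costs at least $(M-1)\mathbb E(\ell-1+\varepsilon)_+$, so $z^*\ge1-\varepsilon$ for large $M$. Finally, Lemma 1 applied to $-(\ell-\tau)_+$ gives $\inf_{\mathcal P_V}\mathbb E'(\ell-\tau)_+=0$. Taking $x_1=\tau$ shows that $z^V\le\tau$. □

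Moving the random cost in (i) into an epigraph constraint gives the same conclusion for random recourse with deterministic costs.

### 6.2 A counterexample for random recourse

For random recourse, [13, Theorem 2] asserts that the semidefinite programs (3.14) and (3.18) of that paper bound the optimal value from above and below, respectively. We show that the second assertion fails. Let $\zeta$ be uniform on $[-1,1]$ and consider

$$
\begin{array}{ll}\text{minimize}&\mathbb E\big(2x_3(\zeta)-x_2(\zeta)\big)\\ \text{subject to}&|x_1(\zeta)|\le1,\quad|x_2(\zeta)-\zeta x_1(\zeta)|\le x_3(\zeta)\quad\text{a.s.}\end{array}\tag{6.1}
$$

In the notation of [13], the parameter vector is $(1,\zeta)$ and the support is described by the single matrix $W_1=\operatorname{diag}(1,-1)$. The rule $x=(0,0,1)$ is strictly feasible. Thus all hypotheses of that theorem hold.

**Theorem 4** *Problem (6.1) has optimal value $-1/2$, while the associated programs (3.14) and (3.18) of [13] both have optimal value $0$.*

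*Proof* Feasibility implies $2x_3-x_2\ge x_3-\zeta x_1\ge-|\zeta|$, with equality for $x=(\operatorname{sign}\zeta,|\zeta|,0)$. The optimal value is therefore $-1/2$.

Program (3.18) minimizes the expected cost over affine rules. For each constraint slack $s$, it requires

$$
\mathbb E\left[s(\zeta)\begin{pmatrix}1&\zeta\\ \zeta&\zeta^2\end{pmatrix}\right]\succeq0,\qquad\mathbb E\big[s(\zeta)(1-\zeta^2)\big]\ge0 .
$$

Let $a$ be the slope of $x_1$. Two of these conditions read

$$
\begin{aligned}0&\le3\,\mathbb E\big[(x_3+x_2-\zeta x_1)\zeta^2\big]=x_3(0)+x_2(0)-\tfrac35a,\\ 0&\le\tfrac32\,\mathbb E\big[(x_3-x_2+\zeta x_1)(1-\zeta^2)\big]=x_3(0)-x_2(0)+\tfrac15a .\end{aligned}
$$

Adding three times the second to the first gives $2x_3(0)-x_2(0)\ge0$. So every feasible point of (3.18) has nonnegative cost. The same holds for (3.14), whose rules have nonnegative slacks and hence satisfy these conditions. The zero rule has constant nonnegative slacks and is feasible in both programs. □

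*Remark 5* The error lies in equation (3.15a) of [13]. It requires an affine rule whose integrals against all cubic polynomials agree with those of $x$, and such a rule need not exist. For $x_1=\operatorname{sign}\zeta$, testing against $\zeta$ forces the slope $3/2$, while testing against $\zeta^3$ forces $5/4$. Imposing (3.15a) thus restricts the relaxed problem. The fixed recourse results of [13] do not use this step.

A valid lower bound is obtained by maximizing $-\mathbb E(b^\top y)$ over quadratic dual rules that satisfy $A(\xi)^\top y(\xi)+c(\xi)=0$ as a polynomial identity and whose nonnegativity is certified as in [13, Proposition 6]. Validity follows from (2.1). This is again a semidefinite program of polynomial size, although it may be infeasible.
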